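# On the Oracle Property of Penalized Profiled Scores in Linear Transformation Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Lu and Wang (2010) select variables in a censored linear transformation model by adding an adaptive LASSO penalty to a quadratic form in the profiled score. Their main result gives root-$n$ consistency, selection consistency and asymptotic normality. We give a short proof under five of their six conditions, starting as they do from the known limit theory of the unpenalized estimator. The unknown transformation is controlled by one deterministic inequality, which holds because certain partial sums evolve by convex combinations. This yields a uniform limit for the derivative of the score, replacing a lemma whose proof the original paper omits. The three conclusions are then read from a single linear equation. As in the original proof, the estimator is a local minimizer. We show separately that global minimizers can be inconsistent under all six conditions, and that they obey the same theorems when the error hazard is nondecreasing.

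**Key words and phrases:** Adaptive LASSO; Censored data; Estimating equations; Maximum principle; Oracle property.

## 1. Introduction

The linear transformation model relates a failure time $T$ to a covariate $Z\in\mathbb R^d$ through

$$H(T)=-\beta'Z+\varepsilon. \tag{1.1}$$

Here $H$ is increasing and unknown, while $\varepsilon$ is independent of $Z$ and has a known cumulative hazard $\Lambda$. The proportional hazards and proportional odds models are the best known examples. For censored data, Chen, Jin and Ying (2002) estimate $\beta$ and $H$ from a pair of martingale equations.

Zhang, Lu and Wang (2010), hereafter ZLW, turned these equations into a variable selection procedure and established its oracle property. Their argument has two layers. The first is a lemma on the derivative of the profiled score. It carries the semiparametric difficulty, and its proof is omitted with a reference to Chen et al. (2002). The second follows Fan and Li (2001, 2002). It expands the objective three times, to obtain the rate, the zeros and the limit law.

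The closest earlier work on the first layer, besides Chen et al. (2002), is Dabrowska (2006). She studies the derivative of a related estimator through nonlinear Volterra equations and product integrals, under second-order smoothness conditions. For the second layer, Zou (2006) uses epi-convergence of convex objectives, and Wang and Leng (2007) treat an exactly quadratic loss. The loss of ZLW need be neither convex nor quadratic. Other penalized estimating equations are studied by Johnson et al. (2008) and Caner (2009).

We prove both layers, with three simplifications.

(i) After the observations are sorted, the linearized equation for $H$ becomes a recursion by convex combinations. The resulting inequality gives consistency of the estimated transformation, and a second application gives convergence of its derivative. The only probability estimate used is Hoeffding's inequality.

(ii) The limiting derivative $J$ of the score need not be computed. Comparing two known covariance matrices tells us all we need about it.

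(iii) The objective is never expanded. Its first-order condition is an exact linear equation with a convergent random matrix, and this equation gives all three conclusions. The second-derivative condition of ZLW becomes unnecessary, as does the consistency of their plug-in slope estimator.

Several ingredients are borrowed. Working on a cumulative hazard scale with a limiting Volterra equation follows Dabrowska (2006). The recursion in (i) resembles the redistribution to the right of Efron (1967). Reading sparsity from the first-order condition is standard (Zou, 2006; Wang and Leng, 2007), as is multiplying that condition by the estimation error.

Section 2 defines the estimator and states the main theorems. Section 3 examines global minimizers and is not needed for those theorems. Section 4 contains closing comments, and the proofs are in the Appendix.

## 2. Penalized Estimation for Linear Transformation Models

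### 2.1. Methods

Let the censoring time $C$ be independent of $T$ given $Z$. We observe $n$ independent copies $O_i=(\tilde T_i,\delta_i,Z_i)$ of $(T\wedge C,\ I(T\le C),\ Z)$. Put $N_i(t)=\delta_iI(\tilde T_i\le t)$ and $Y_i(t)=I(\tilde T_i\ge t)$. Follow-up ends at $\tau$, and the true parameters are $(\beta_0,H_0)$. We use the conventions $H(0)=-\infty$ and $\Lambda(-\infty)=0$.

For each $\beta$, let $\tilde H(\cdot;\beta)$ be the nondecreasing step function that solves

$$\sum_{i=1}^n\big[dN_i(t)-Y_i(t)\,d\Lambda\{\beta'Z_i+H(t)\}\big]=0,\qquad 0\le t\le\tau. \tag{2.1}$$

The profiled score is

$$U_n(\beta)=\sum_{i=1}^n\int_0^\tau Z_i\big[dN_i(t)-Y_i(t)\,d\Lambda\{\beta'Z_i+\tilde H(t;\beta)\}\big]. \tag{2.2}$$

Let $\tilde\beta_n$ be the estimator of Chen et al. (2002), a consistent root of $U_n$, and let $\tilde V_n$ be their estimate of the variance of the score. The criterion of ZLW is

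$$Q_n(\beta)=D_n(\beta)+n\lambda\sum_{j=1}^dw_j|\beta_j|,\qquad D_n(\beta)=U_n(\beta)'\tilde V_n^{-1}U_n(\beta), \tag{2.3}$$

where $\lambda=\lambda_n>0$ and $w_j=1/|\tilde\beta_{nj}|$. An infinite weight constrains its coordinate to be zero.

### 2.2. Asymptotic Properties

Suppose that exactly the first $q$ coordinates of $\beta_0$ are nonzero. We partition vectors and matrices into blocks of sizes $q$ and $d-q$, indexed by 1 and 2, and omit empty blocks. Let $A$ and $V$ be the slope and variance matrices of Chen et al. (2002), and put $\Sigma=A^{-1}V(A^{-1})'$. Their formulas are recalled in Remark 3 of the Appendix.

We assume the first five conditions of ZLW.

- **(c1)** $Z$ is bounded.
- **(c2)** $\beta_0$ is interior to a compact set $\mathcal B_0$, and $H_0$ is continuously differentiable with positive derivative.
- **(c3)** The hazard $\dot\Lambda$ is positive, $\psi=\ddot\Lambda/\dot\Lambda$ is continuous, and both tend to zero at $-\infty$.
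- **(c4)** $\tau<\infty$, $P(T>\tau)>0$ and $P(C=\tau)>0$.
- **(c5)** $A$ and $V$ are finite and nonsingular.

Their condition (c6), which we do not use, requires $n^{-1}\partial^2U_n(\beta_0)/\partial\beta^2$ to have a finite positive definite limit in probability.

Like ZLW, we start from the results of Chen et al. (2002) for the unpenalized problem:

$$\sqrt n(\tilde\beta_n-\beta_0)\to_dN(0,\Sigma),\qquad \tilde V_n/n\to_pV. \tag{2.4}$$

In that theory $V$ is the asymptotic variance of the score, that is,

$$n^{-1/2}U_n(\beta_0)\to_dN(0,V). \tag{2.5}$$

Quoting (2.5) imports nothing beyond (2.4), as Remark 3 verifies. We quote no result on the derivative of $U_n$ or on the convergence of $\tilde H$.

**THEOREM 1.** *Assume (c1)–(c5) and $\sqrt n\lambda=O(1)$. There is a fixed closed ball $\mathcal B$ centered at $\beta_0$ such that any minimizer of $Q_n$ over $\mathcal B$ is consistent, and hence is a local minimizer with probability tending to one. Every consistent sequence $\hat\beta_n$ of local minimizers has the following properties.*

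*(i) (Root-$n$ consistency) $\|\hat\beta_n-\beta_0\|=O_p(n^{-1/2})$.*

*(ii) (Selection consistency) If also $n\lambda\to\infty$, then $P(\hat\beta_{n2}=0)\to1$.*

**THEOREM 2.** *(Asymptotic normality) Assume (c1)–(c5), $\sqrt n\lambda\to0$ and $n\lambda\to\infty$. Every consistent sequence $\hat\beta_n$ of local minimizers satisfies*

$$\sqrt n(\hat\beta_{n1}-\beta_{01})\to_dN\big(0,\ \Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}\big).$$

*Remark 1.* The proof uses the weights only through $w_j=O_p(1)$ for $j\le q$ and $\sqrt n/w_j=O_p(1)$ for $j>q$. They may therefore be built from any root-$n$ consistent estimator, as ZLW also observe.

*Remark 2.* For proportional hazards and proportional odds, $\psi(-\infty)=1$, so (c3) as printed excludes both. Our arguments need only a finite limit $\kappa=\psi(-\infty)$. Given (2.4), they apply to these two models as well.

## 3. Local and Global Minimizers

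ZLW write their estimator as an argmin, and their proof begins by reducing the claim to the existence of a root-$n$ consistent local minimizer. The next result shows that some localization is unavoidable under their conditions. It also gives a simple condition under which none is needed.

**THEOREM 3.** *Let $\hat\beta_n$ minimize $Q_n$ over $\mathbb R^d$ or over $\mathcal B_0$.*

*(i) Assume (c1)–(c5) and $\sqrt n\lambda=O(1)$. If $\dot\Lambda$ is nondecreasing, then $\hat\beta_n$ is consistent, so Theorems 1 and 2 apply to it.*

*(ii) There is a model with $d=1$, satisfying (c1)–(c6), in which $\hat\beta_n$ is inconsistent for every choice of $\lambda_n>0$.*

The error hazards of the proportional hazards and proportional odds models are increasing, so part (i) extends to them as in Remark 2.

## 4. Discussion

The proof of Theorems 1 and 2 uses one structural feature of the model: a subject's contribution to the integrated equation (2.1) is frozen when the subject leaves the risk set. This produces the recursion in Lemma 1. The treatment of the penalty applies to any estimating function that satisfies (2.4), (2.5) and the conclusion of Lemma 2.

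As in ZLW, the dimension is fixed. Normal errors, for which $\psi$ is unbounded at $-\infty$, lie outside both their conditions and ours.

## APPENDIX. PROOFS OF THEOREMS

Put $X_i=\tilde T_i\wedge\tau$, and write $\|x\|_n=\max_j\|x(X_j)\|$ for a scalar or vector function $x$ on $[0,\tau]$. The letter $K$ denotes a finite constant that may change from line to line.

**LEMMA 1.** *Suppose that at least $pn$ of the $X_i$ equal $\tau$, where $p>0$, and that $a_1,\dots,a_n$ are functions bounded below by $c>0$. Then, for every $x$,*

$$\|x\|_n\le\frac{2}{cp}\|e\|_n,\qquad\text{where } e(t)=\frac1n\sum_{i=1}^n(a_ix)(t\wedge X_i).$$

*Proof.* Relabel so that $X_1\le\dots\le X_n$, and set

$$r_j=\frac1n\sum_{i<j}(a_ix)(X_i),\qquad S_j=\frac1n\sum_{i\ge j}a_i(X_j),\qquad \pi_j=\frac{a_j(X_j)}{nS_j}\in(0,1].$$

Then $e(X_j)=r_j+S_jx(X_j)$, and consequently

$$r_{j+1}=(1-\pi_j)r_j+\pi_je(X_j),\qquad r_1=0.$$

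By induction $\|r_j\|\le\|e\|_n$, so $S_j\|x(X_j)\|\le2\|e\|_n$. For the first index $j$ at each distinct observed time, $S_j\ge cp$. ∎

Call a random function $R_n(\beta)$ *negligible* if, for every $\epsilon>0$, there is a $\rho>0$ such that

$$P\Big\{\sup_{\|\beta-\beta_0\|\le\rho}\|R_n(\beta)\|>\epsilon\Big\}\to0.$$

We also need a law of large numbers. If $f$ is bounded and measurable, and $Ef(O,t)=0$ for every $t\in[0,\tau]$, then

$$\Big\|\frac1n\sum_if(O_i,\cdot)\Big\|_n\to_p0. \tag{A.1}$$

Indeed, given $O_j$, the terms $f(O_i,X_j)$ with $i\ne j$ are independent, bounded and centered. By Hoeffding's (1963) inequality their average exceeds any fixed level with exponentially small probability. Summing over $j$ gives (A.1).

**LEMMA 2.** *Under (c1)–(c4), $J_n(\beta)=n^{-1}\partial U_n(\beta)/\partial\beta'$ exists and is continuous, and $J_n(\beta)-J$ is negligible for some nonrandom matrix $J$.*

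*Proof.* We first change scale to remove the singularity at $t=0$. Put

$$\Gamma=\Lambda\{\tilde H(\cdot;\beta)\},\qquad\Gamma_0=\Lambda(H_0),\qquad\Phi(\eta,x)=\Lambda\{\eta+\Lambda^{-1}(x)\}.$$

With $h=\Lambda^{-1}(x)$, we have $\Phi_\eta=\dot\Lambda(\eta+h)$ and $\Phi_x=\exp\int_h^{h+\eta}\psi$. As $x\downarrow0$, these tend to $0$ and $e^{\kappa\eta}$, locally uniformly in $\eta$. Thus $\Phi$ is $C^1$ on $\mathbb R\times[0,\infty)$, with $\Phi_x>0$. Carrying out the integrations in (2.1) and (2.2) gives

$$\sum_i\Phi\{\beta'Z_i,\Gamma(t\wedge X_i)\}=\sum_iN_i(t),\qquad U_n(\beta)=\sum_iZ_i\big[N_i(\tau)-\Phi\{\beta'Z_i,\Gamma(X_i)\}\big]. \tag{A.2}$$

The function $\Gamma$ vanishes before the first failure. At each failure time it is determined from its earlier values by a scalar equation with positive derivative. The implicit function theorem therefore makes $\Gamma$ and $U_n$ continuously differentiable in $\beta$.

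By (c1), (c4) and conditional independence, $2p:=P(X=\tau)>0$. We work on the event, of probability tending to one, that at least $pn$ of the $X_i$ equal $\tau$. For $\|\beta-\beta_0\|\le1$, equation (A.2) at $t=\tau$ gives $p\,\Phi\{-K,\Gamma(\tau)\}\le1$. Hence all arguments of $\Phi$ lie in a fixed compact rectangle. There $\nabla\Phi$ is bounded and uniformly continuous, and $\Phi_x\ge c>0$.

*Step 1: the transformation.* The martingale residuals $M_i(t)=N_i(t)-\Phi\{\beta_0'Z_i,\Gamma_0(t\wedge X_i)\}$ are bounded and centered. By (A.2) and the mean value theorem, there are functions $\bar a_i\ge c$ such that

$$\frac1n\sum_i\{\bar a_i(\Gamma-\Gamma_0)\}(t\wedge X_i)=\frac1n\sum_iM_i(t)+O(\|\beta-\beta_0\|)$$

uniformly in $t$. Lemma 1 and (A.1) show that $\|\Gamma-\Gamma_0\|_n$ is negligible.

*Step 2: its derivative.* Write

$$(b_i,a_i)(t)=\nabla\Phi\{\beta'Z_i,\Gamma(t)\},\qquad(b_i^0,a_i^0)(t)=\nabla\Phi\{\beta_0'Z_i,\Gamma_0(t)\}.$$

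By Step 1, $\max_i(\|b_i-b_i^0\|_n+\|a_i-a_i^0\|_n)$ is negligible. With $\dot\Gamma=\partial\Gamma/\partial\beta$, differentiation of (A.2) gives

$$\sum_i(b_iZ_i+a_i\dot\Gamma)(t\wedge X_i)=0,\qquad J_n(\beta)=-\frac1n\sum_iZ_i(b_iZ_i+a_i\dot\Gamma)(X_i)'. \tag{A.3}$$

The population version of the first equation is

$$E\{(b^0Z+a^0g)(t\wedge X)\}=0,\qquad0\le t\le\tau. \tag{A.4}$$

It has a unique bounded measurable solution $g$. To see this, divide by $E\{a^0(t)I(X\ge t)\}\ge cp$. The equation becomes $g+\mathcal Kg=f$, where $f$ is bounded and $\mathcal K$ is linear with $\|\mathcal Kg(t)\|\le KE\{\|g(X)\|I(X<t)\}$. In supremum norm,

$$\|\mathcal K^k\|\le K^kP(X_1<\dots<X_k)\le K^k/k!,$$

so $\sum_{k\ge0}(-\mathcal K)^k$ inverts $I+\mathcal K$.

Now (A.3) gives

$$\frac1n\sum_i\{a_i(\dot\Gamma-g)\}(t\wedge X_i)=-\frac1n\sum_i(b_iZ_i+a_ig)(t\wedge X_i).$$

The right side is negligible in $\|\cdot\|_n$: replace $(b_i,a_i)$ by $(b_i^0,a_i^0)$ and use (A.4) and (A.1). By Lemma 1, $\|\dot\Gamma-g\|_n$ is negligible. The second equation of (A.3) and the law of large numbers prove the lemma, with $J=-E\{Z(b^0Z+a^0g)(X)'\}$. ∎

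**Proof of Theorems 1 and 2.** We work throughout on events whose probability tends to one. Let $\bar J_n(\beta,\gamma)$ be the average of $J_n$ over the segment from $\gamma$ to $\beta$, so that

$$U_n(\beta)-U_n(\gamma)=n\bar J_n(\beta,\gamma)(\beta-\gamma). \tag{A.5}$$

By Lemma 2, $\bar J_n\to_pJ$ whenever both endpoints tend to $\beta_0$ in probability. Taking them to be $\beta_0$ and $\tilde\beta_n$ gives

$$n^{-1/2}U_n(\beta_0)=-J\sqrt n(\tilde\beta_n-\beta_0)+o_p(1). \tag{A.6}$$

The limit laws (2.4) and (2.5) force $V=J\Sigma J'$. Hence $J$ is invertible and $J'V^{-1}J=\Sigma^{-1}=:\Omega$.

*Existence.* By Lemma 2 and (A.5), there are a closed ball $\mathcal B$ centered at $\beta_0$ and a constant $c_1>0$ such that

$$\|U_n(\beta)-U_n(\beta_0)\|\ge c_1n\|\beta-\beta_0\|\qquad\text{for all }\beta\in\mathcal B.$$

A minimizer $\hat\beta_n$ over $\mathcal B$ exists by compactness. It satisfies

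$$D_n(\hat\beta_n)\le Q_n(\beta_0)=O_p(1+n\lambda)=o_p(n),\qquad\text{so}\qquad U_n(\hat\beta_n)=o_p(n). \tag{A.7}$$

Since $U_n(\beta_0)=o_p(n)$ as well, $\hat\beta_n$ is consistent.

*The linear equation.* Now let $\hat\beta_n$ be any consistent sequence of local minimizers. Put

$$u=\sqrt n(\hat\beta_n-\beta_0),\qquad v=\sqrt n(\tilde\beta_n-\beta_0),\qquad s=-\frac{\nabla D_n(\hat\beta_n)}{2\sqrt n}.$$

From (A.5) and $U_n(\tilde\beta_n)=0$,

$$s=\Omega_n(v-u),\qquad\Omega_n=J_n(\hat\beta_n)'(\tilde V_n/n)^{-1}\bar J_n(\hat\beta_n,\tilde\beta_n)\to_p\Omega. \tag{A.8}$$

Local minimality gives

$$s_j=\tfrac12\sqrt n\lambda\,w_j\operatorname{sign}(\hat\beta_{nj})\qquad\text{whenever }\hat\beta_{nj}\ne0. \tag{A.9}$$

By consistency, (A.9) applies to every $j\le q$. Writing a subscript $(1)$ for the first block, we obtain $s_{(1)}=O_p(\sqrt n\lambda)$.

*Rate.* For $j>q$, (A.9) gives $u_js_j\ge0$. Multiplying (A.8) by $u'$ therefore yields

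$$u'\Omega_nu=u'\Omega_nv-u's\le\|u\|\big(\|\Omega_nv\|+\|s_{(1)}\|\big)=\|u\|\,O_p(1).$$

Since $\Omega$ is positive definite, $u=O_p(1)$. This is Theorem 1(i).

*Selection.* Equation (A.8) now gives $s=O_p(1)$. If $j>q$ and $\hat\beta_{nj}\ne0$, then (A.9) forces $n\lambda=2|s_j|\sqrt n/w_j$. The right side is $O_p(1)$, so this event has vanishing probability when $n\lambda\to\infty$. This is Theorem 1(ii).

*Normality.* If also $\sqrt n\lambda\to0$, then $s_{(1)}=o_p(1)$. The second block of $u$ vanishes, so the first block of (A.8) reads

$$\Omega_{11}u_{(1)}=(\Omega v)_{(1)}+o_p(1).$$

Since $\Omega v\to_dN(0,\Omega)$, we get $u_{(1)}\to_dN(0,\Omega_{11}^{-1})$. Block inversion gives $\Omega_{11}^{-1}=\Sigma_{11}-\Sigma_{12}\Sigma_{22}^{-1}\Sigma_{21}$. ∎

This completes the proof of the main result. The rest of the Appendix supports the comment after (2.5) and proves Theorem 3.

*Remark 3.* Under (c1)–(c4), $J=-A$. Hence (2.5) follows from (2.4) and (A.6).

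To check the identity, put $\ell(t)=\dot\Lambda\{\beta_0'Z+H_0(t)\}$, $S=E(Y\ell)$ and $B(s,t)=\exp\{-\int_s^tE(Y\,d\ell)/S\}$. The definitions of Chen et al. (2002) are

$$\mu(t)=\frac{E\{Z\ell(X)Y(t)B(t,X)\}}{S(t)},\qquad A=E\int_0^\tau(Z-\mu)Z'Y\,d\ell,\qquad V=E\int_0^\tau(Z-\mu)^{\otimes2}Y\ell\,dH_0.$$

Since $Y$ is nonincreasing, $dS\le E(Y\,d\ell)$, and so $B(s,t)\le S(s)/S(t)$ for $s\le t$. Also $\ell$, $S$ and $\dot\Lambda(H_0)$ are within constant factors of one another, because $\ell/\dot\Lambda(H_0)=a^0$. In particular, $\mu$ is bounded. Define

$$m(t)=\int_0^t\frac{B(s,t)}{S(s)}\,E\{ZY(s)\,d\ell(s)\}.$$

As $\psi$ is bounded on left half-lines, $S(t)\|m(t)\|\le KE\int_0^t|d\ell|\le K\Lambda\{K+H_0(t)\}$. Thus $\ell(Z-m)$ is bounded and tends to zero as $t\downarrow0$. Differentiating $m$ gives $E[Y\,d\{\ell(Z-m)\}]=0$, and integrating shows that $g=-\dot\Lambda(H_0)m$ solves (A.4). Therefore $J=-E[Z\ell(X)\{Z-m(X)\}']$, which equals $-A$ by Fubini's theorem.

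**Proof of Theorem 3(i).** Treat the $\eta_i=\beta'Z_i$ as free variables. Let $h_k$ be the value of $\tilde H$ at the $k$th failure time $t_k$, with $h_0=-\infty$. Equation (2.1) fixes the value of

$$\sum_iY_i(t_k)\{\Lambda(\eta_i+h_k)-\Lambda(\eta_i+h_{k-1})\}.$$

This sum increases in $h_k$ and decreases in $h_{k-1}$. It is nondecreasing in each $\eta_j$ because $\dot\Lambda$ is nondecreasing. By induction, $\partial h_k/\partial\eta_j\le0$.

Consequently the matrix $G_{ij}=\partial\Lambda\{\eta_i+\tilde H(X_i)\}/\partial\eta_j$ is nonpositive off the diagonal. Its columns sum to zero by (A.2). Its rows sum to zero because $\tilde H$ absorbs a common shift of the $\eta_j$. The usual graph Laplacian identity gives $y'Gy=-\frac12\sum_{i,j}G_{ij}(y_i-y_j)^2\ge0$. Since $nJ_n=-\sum_{i,j}Z_iG_{ij}Z_j'$, it follows that

$$(\beta-\gamma)'\{U_n(\beta)-U_n(\gamma)\}\le0\qquad\text{for all }\beta,\gamma. \tag{A.10}$$

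We finish with a test-point argument in the manner of Minty (1962). Write $\hat\beta_n-\beta_0=Re$, with $R\ge0$ and $\|e\|=1$, and take $\gamma=\beta_0-\rho J^{-1}e$. The bound (A.7) also holds for a global minimizer. For each sufficiently small fixed $\rho>0$, Lemma 2 and (A.5) therefore give, with probability tending to one,

$$U_n(\hat\beta_n)-U_n(\gamma)=n\rho(e+\xi),\qquad\|\xi\|\le1/2.$$

By (A.10), $(Re+\rho J^{-1}e)'(e+\xi)\le0$, so $R\le3\rho\|J^{-1}\|$. Since $\rho$ is arbitrarily small, $R\to_p0$. ∎

**Proof of Theorem 3(ii).** Take $\beta_0=1$, $\mathcal B_0=[-2,2]$, $H_0=\log$ and $\tau=e^4$. Let $Z$ be uniform on $\{-1,0,2\}$, with $C=1$ when $Z=0$ and $C=\tau$ otherwise. Choose a smooth unbounded function $L$ with $\dot L>0$, with $L(t)=-1/t$ for $t\le-2$, and with these values:

| $t$ | $-1$ | $0$ | $2$ | $3$ | $6$ |
|---|---|---|---|---|---|
| $L$ | 1 | 15 | 17 | 18 | 19 |
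| $\dot L$ | 1 | 1 | 1 | 1 | 1 |
| $\ddot L$ | 0 | 0 | 0 | 0 | $-1$ |

Let $\Lambda=\theta L$, where $\theta>0$. Conditions (c1)–(c4) hold. We claim that, for small fixed $\theta$, the vector

$$(n\theta)^{-1}\big(U_n(0),\ \dot U_n(1),\ \ddot U_n(1)\big) \tag{A.11}$$

has a finite limit in probability with signs $(-,-,+)$.

Define $\Phi$ and $\Gamma$ using $L$ in place of $\Lambda$. Then (A.2) holds with $N_i/\theta$ and $U_n/\theta$. The function $\Phi$ is smooth up to $x=0$, since it equals $x/(1-\eta x)$ there. Each of $\Gamma|_{\beta=0}$, $\dot\Gamma|_{\beta=1}$ and $\ddot\Gamma|_{\beta=1}$ solves a linear system of the form in Lemma 1. For the first this holds because $\Phi(0,x)=x$. The second system is (A.3), and the third is

$$\sum_i\big(\Phi_x\ddot\Gamma+\Phi_{\eta\eta}Z_i^2+2\Phi_{\eta x}Z_i\dot\Gamma+\Phi_{xx}\dot\Gamma^2\big)(t\wedge X_i)=0.$$

Step 2 of Lemma 2, applied to these systems in turn, shows that each function converges in $\|\cdot\|_n$ to the bounded solution of its population equation. Hence (A.11) converges.

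Because $E\{N(t)\mid Z\}/\theta=E[L\{Z+\log(t\wedge X)\}\mid Z]$, the limit depends on $\theta$ only through the law of $(Z,X)$. As $\theta\downarrow0$, this law tends to that of $(Z,C)$ in total variation. The operators in the population equations then converge in norm to invertible operators, so their solutions converge uniformly. It therefore suffices to compute the signs with $X=C$.

In that case the limit is $(\phi(0),\dot\phi(1),\ddot\phi(1))$, where

$$3\phi(\beta)=20+L(h_2-\beta)-2L(h_2+2\beta),$$

and the values $h_1,h_2$ of the transformation at times $1,\tau$ solve

$$L(h_1-\beta)+L(h_1)+L(h_1+2\beta)=33,\qquad L(h_2-\beta)+L(h_1)+L(h_2+2\beta)=52.$$

At $\beta=0$, we find $L(h_1)=11$ and $L(h_2)=41/2$. At $\beta=1$, we find $(h_1,h_2)=(0,4)$, $\dot h_1=\dot h_2=-1/3$, $\ddot h_1=0$ and $\ddot h_2=25/18$. Thus

$$3\phi(0)=-\tfrac12,\qquad3\dot\phi(1)=-\tfrac{14}3,\qquad3\ddot\phi(1)=\tfrac{25}6,$$

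which proves the claim.

Fix such a $\theta$. The third sign gives (c6), and the second gives $A=-J>0$ by Remark 3. Also $0<V<\infty$, because $\mu$ is bounded and nonrandom while $Z$ is nondegenerate among subjects at risk. So (c5) holds.

Since $U_n(1)=o_p(n)$ and $J<0$, Lemma 2 provides a fixed $\rho\in(0,1)$ such that $U_n(0)<0<U_n(1-\rho)$ with probability tending to one. On this event $U_n$ has a root $\beta^*\in(0,1-\rho)$. Any global minimizer then satisfies

$$n\lambda w_1|\hat\beta_n|\le Q_n(\hat\beta_n)\le Q_n(\beta^*)=n\lambda w_1\beta^*.$$

Hence $P(|\hat\beta_n|<1-\rho)\to1$, although $\beta_0=1$. ∎

## REFERENCES

Caner M. Lasso-type GMM estimator. *Econometric Theory* 2009;25:270–290.

Chen K, Jin Z, Ying Z. Semiparametric analysis of transformation models with censored data. *Biometrika* 2002;89:659–668.

Dabrowska DM. Estimation in a class of semiparametric transformation models. *IMS Lecture Notes–Monograph Series* 2006;49:131–169. arXiv:math/0511506.

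Efron B. The two sample problem with censored data. *Proceedings of the Fifth Berkeley Symposium on Mathematical Statistics and Probability* 1967;4:831–853.

Fan J, Li R. Variable selection via nonconcave penalized likelihood and its oracle properties. *Journal of the American Statistical Association* 2001;96:1348–1360.

Fan J, Li R. Variable selection for Cox's proportional hazards model and frailty model. *Annals of Statistics* 2002;30:74–99.

Hoeffding W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 1963;58:13–30.

Johnson BA, Lin DY, Zeng D. Penalized estimating functions and variable selection in semiparametric regression models. *Journal of the American Statistical Association* 2008;103:672–680.

Minty GJ. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal* 1962;29:341–346.

Wang H, Leng C. Unified LASSO estimation by least squares approximation. *Journal of the American Statistical Association* 2007;102:1039–1048.

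Zhang HH, Lu W, Wang H. On sparse estimation for semiparametric linear transformation models. *Journal of Multivariate Analysis* 2010;101:1594–1606.

Zou H. The adaptive lasso and its oracle properties. *Journal of the American Statistical Association* 2006;101:1418–1429.
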